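# A Nearly Quadratic Randomized Approximation Scheme for Bin Packing with Integer Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that packs $N$ items of integer sizes into at most $(1+\epsilon)\,\mathrm{OPT}+O(\log \epsilon^{-1})$ bins of capacity $W$, in $O(N\log N+\epsilon^{-2}\log^{10}(W/\epsilon))$ expected time on a real RAM. In particular, it attains $\mathrm{OPT}+O(\log \mathrm{OPT})$ bins, the best guarantee known for any polynomial-time algorithm, in $O(N\log N+\mathrm{OPT}^2\log^{10}(NW))$ expected time. The same method approximates the value of the Gilmore–Gomory linear program for the cutting-stock problem within a factor of $1+\epsilon$.

The dependence on $\epsilon$ was roughly $\epsilon^{-6}$ in the scheme of Plotkin, Shmoys & Tardos, and is roughly $\epsilon^{-5}$ in the fastest published scheme that we know of. Unlike those bounds, ours contains a polylogarithmic factor in $W$. The algorithm solves no knapsack problems. It uses a formulation of logarithmic width whose variables are single cuts, and this formulation also gives a short proof of the logarithmic additive guarantee.

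## 1 Introduction

In the *cutting-stock problem* we are given an integer capacity $W$, integer sizes $w_1,\dots,w_M\in[1,W]$, and a demand $d_i>0$ for items of size $w_i$. A *pattern* is a vector $p\in\mathbf N^M$ with $\sum_i p_iw_i\le W$. The linear program of Gilmore & Gomory [9] is

$$r^*=\min\Big(\sum_p z_p:\ \sum_p z_p\,p\ge d,\ z\ge0\Big).\tag{1}$$

We do not require patterns to satisfy $p\le d$. In the *bin-packing problem*, $N$ items are listed individually and must be placed in as few bins of capacity $W$ as possible. The minimum number of bins, OPT, is at least $r^*$.

The strongest guarantees for bin packing come from solving (1) approximately and rounding the solution. Karmarkar & Karp [14] obtained $r^*+O(\log^2\mathrm{OPT})$ bins in this way, and Hoberg & Rothvoss [11] improved the additive term to $O(\log\mathrm{OPT})$. The running times are polynomials of high degree.

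Plotkin, Shmoys & Tardos [18] applied Lagrangean relaxation to this problem. The number of iterations of their method is governed by the *width* of the formulation, which measures how far a single step can overshoot a constraint. They reduce the width to about $M$, and solve a knapsack problem in each of about $M\epsilon^{-2}$ iterations. Grouping the items makes $M$ about $\epsilon^{-1}$. Their bin-packing scheme runs in $O^*(N+\epsilon^{-6})$ time, where $O^*$ hides polylogarithmic factors. Jansen & Kraft [12, 13] improved this to $O^*(N+\epsilon^{-5})$.

A single approximate knapsack computation takes $O^*(M+\epsilon^{-2})$ time with the algorithms of [4, 13, 16]. Even a cutting-plane method [15], which needs only $O^*(M)$ of them, would therefore take about $\epsilon^{-3}$ time for the linear program alone. We show that both solving and rounding can be done within the time bound of one such knapsack computation, up to factors polylogarithmic in $W/\epsilon$.

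**Theorem 1.1** For $0<\epsilon\le1/2$, there is a randomized algorithm for bin packing with integer sizes that runs in $O(N\log N+\epsilon^{-2}\log^{10}(W/\epsilon))$ expected time. It always outputs a packing, and with probability at least $1-\epsilon/W$ it uses at most $(1+\epsilon)r^*+O(\log\epsilon^{-1})$ bins.

**Corollary 1.2** For integer sizes and $\mathrm{OPT}\ge2$, a packing into $r^*+O(\log\mathrm{OPT})$ bins can be found, with probability at least $1-1/(2W)$, in $O(N\log N+\mathrm{OPT}^2\log^{10}(NW))$ expected time.

**Theorem 1.3** For integer sizes and $0<\epsilon\le1/2$, there is a randomized algorithm that computes a number $\hat r\ge r^*$ in $O(M\log M+\epsilon^{-2}\log^{10}(W/\epsilon))$ expected time. With probability at least $1-\epsilon/W$, it satisfies $\hat r\le(1+\epsilon)r^*$.

| Algorithm | Number of bins | Time |
|---|---|---|
| Plotkin, Shmoys & Tardos [18] | $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-1}\log\epsilon^{-1})$ | $O^*(N+\epsilon^{-6})$ |
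| Jansen & Kraft [12, 13] | $(1+\epsilon)\mathrm{OPT}+O(\log^2\epsilon^{-1})$ | $O^*(N+\epsilon^{-5})$ |
| Theorem 1.1 | $(1+\epsilon)\mathrm{OPT}+O(\log\epsilon^{-1})$ | $O^*(N+\epsilon^{-2})$ |
| [12, 13] with $\epsilon\approx1/\mathrm{OPT}$ | $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ | $O^*(N+\mathrm{OPT}^5)$ |
| Hoberg & Rothvoss [11] | $\mathrm{OPT}+O(\log\mathrm{OPT})$ | polynomial |
| Corollary 1.2 | $\mathrm{OPT}+O(\log\mathrm{OPT})$ | $O^*(N+\mathrm{OPT}^2)$ |

*Figure 1: Comparison of bin-packing algorithms. In our two bounds, $O^*$ also hides powers of $\log W$.*

Figure 1 compares these bounds with earlier ones. The earlier approximation schemes have deterministic versions, and their operation counts do not depend on $W$. Our bounds are thus an improvement for numbers of moderate length, for example when $W$ is polynomial in $N$ in Corollary 1.2. We do not prove that the exponent 2 is optimal.

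The algorithm has three parts.

1. **A formulation of small width (Section 2).** We use a variable for each way of cutting one piece into two, as in the one-cut model of Dyckhoff [5]. For each threshold $\tau$, one constraint says that there are enough pieces of size at least $\tau$. After scaling, this system has width $O(\log\epsilon^{-1})$, so $O^*(\epsilon^{-2})$ iterations suffice in total.

2. **Iterations of polylogarithmic amortized cost (Sections 3 and 4).** Following Grigoriadis & Khachiyan [10], we keep exponential weights on both rows and columns, and sample one of each per iteration. There are about $W^2$ columns, but we show that they can be represented by an adaptive grid of side $O^*(\epsilon^{-1})$. Approximate weights on this grid need only $O^*(\epsilon^{-1})$ updates, each taking $O^*(\epsilon^{-1})$ time. Rejection sampling removes the approximation error, an idea also used for matrix games in [3].

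3. **Rounding along three orders (Section 5).** A cut enters the constraints only through three sizes, so rounding is a discrepancy problem for three permutations. For these, Bohus [2] proved a logarithmic bound. Eisenbrand, Pálvölgyi & Rothvoß [6] found this connection for instances with at most three items per bin; working with cuts extends it to all instances. To round in nearly quadratic time, we combine Bohus's blocks with a dual form of the Gaussian projection method of Rothvoss [19].

Section 6 derives the three results stated above.

As in [18], we count exact arithmetic operations on real numbers, including exponentiation, as single steps. We also allow rounding to an integer, and drawing a uniform or Gaussian random number, in one step. Logarithms are to base 2, and $[E]$ equals 1 if $E$ holds and 0 otherwise.

## 2 Decreasing the Width

Fix $0<\epsilon\le1/2$, and define

$$L=\lceil\log\epsilon^{-1}\rceil,\qquad B=\lceil\log(W/\epsilon)\rceil+1,\qquad c_j=\lfloor W/2^j\rfloor .$$

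Thus $L<B$ and $2^B\ge W+2$. The *level* $\ell(s)$ of an integer $s\in[1,W]$ is the integer $j$ with $W/2^{j+1}<s\le W/2^j$. Hence $s\le c_j$ if and only if $\ell(s)\ge j$. We call $s$ *large* if $\ell(s)<L$. A size that is not large is at most $\epsilon W$. A *threshold* is any large integer $\tau\in[1,W]$.

Until Section 6 we assume that all items are large. We merge equal sizes, so that $M\le W$. Let

$$D(\tau)=\sum_{i:\,w_i\ge\tau}d_i,\qquad Z=\sum_i d_i2^{-\ell(w_i)} .$$

A bin holds $2^{\ell(w_i)}$ items of size $w_i$, and these fill more than half of it. Therefore

$$Z/2\le r^*\le Z.\tag{2}$$

**Plans.** A *cut* is a pair $(a,b)$ of nonnegative integers with $a+b\le W$. It consumes a piece of size at least $a+b$ and produces pieces of sizes $a$ and $b$. Its *gain* at the threshold $\tau$ is

$$g_\tau(a,b)=[a\ge\tau]+[b\ge\tau]-[a+b\ge\tau]\in\{-1,0,1\}.$$

A *plan* $(r,x)$ consists of a number of bins $r\ge0$ and a multiplicity $x_{ab}\ge0$ for each cut. Its *supply* at $\tau$ is

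$$\operatorname{supply}(\tau)=r+\sum_{a,b}x_{ab}\,g_\tau(a,b).$$

The plan is *feasible* if $\operatorname{supply}(\tau)\ge D(\tau)$ for every threshold $\tau$.

A cut is *useful* if both $a$ and $b$ are large. Any other cut has nonpositive gain at every threshold, so deleting it preserves feasibility.

**Lemma 2.1** Suppose that the demands are integers, and let $(r,x)$ be an integral feasible plan with only useful cuts. Then the items can be packed into $r$ bins in $O(r2^L\log(r2^L))$ time.

*Proof:* Call each item, and each copy of a cut, a *consumer*. The size of a copy of $(a,b)$ is $a+b$. Start with $r$ pieces of size $W$, and process the consumers in nonincreasing order of size. Each consumer takes the largest unused piece. If the consumer is a cut, it then creates its two new pieces.

Consider the moment when a consumer of size $s$ is reached. Every cut that produces a piece of size at least $s$ has size greater than $s$, and so has already been processed. By feasibility at $\tau=s$, the number of pieces of size at least $s$ created so far is

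$$r+\sum x_{ab}\big([a\ge s]+[b\ge s]\big)\ \ge\ D(s)+\sum x_{ab}[a+b\ge s].$$

The right-hand side counts all consumers of size at least $s$, which include the current one and all earlier ones. Hence an unused piece of size at least $s$ exists.

The pieces that descend from one bin form a binary tree whose leaves have total size at most $W$. Items occupy distinct leaves, so we obtain a packing. Every leaf is large, and so each tree has fewer than $2^L$ leaves. A heap gives the time bound. ∎

Conversely, (1) yields a feasible plan whose cuts have small total size. This is the source of the small width. Let $\Lambda=4L$.

**Lemma 2.2** There is a feasible plan $(r^*,x^*)$ with only useful cuts such that $\sum x^*_{ab}\,2^{-\ell(a+b)}\le\Lambda r^*$.

*Proof:* Take a nonempty pattern and regard its items as pieces. Repeatedly merge the two smallest pieces $a\ge b$, recording the cut $(a,b)$, until one piece remains. The gains of these cuts telescope. Thus the plan consisting of one bin and these cuts supplies, at each $\tau$, at least the number of items of size at least $\tau$ in the pattern.

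When $a\ge b$ are merged, all other pieces have size at least $a$. The next merge that involves $a+b$ therefore produces a size of at least $2a+b\ge\frac32(a+b)$. Every merged piece has size in $(2^{1-L}W,\,W]$, so an item takes part in at most $1+(L-1)/\log(3/2)\le2L$ merges. Hence the sizes $a+b$ of the recorded cuts sum to at most $2LW$. Since $2^{-\ell(s)}<2s/W$, the values $2^{-\ell(a+b)}$ sum to at most $4L$.

Add these plans, using the coefficients of an optimal solution of (1). ∎

**Relaxed Feasibility.** Define the *shortfall* of a plan to be

$$\max_\tau\ 2^{-\ell(\tau)}\big(D(\tau)-\operatorname{supply}(\tau)\big).$$

**Lemma 2.3** A plan with shortfall at most $\sigma$, where $\sigma\ge0$, can be made feasible by adding $L\sigma$ bins and fewer than $L$ distinct cuts. There is also a feasible plan with $Z$ bins and fewer than $L$ distinct cuts.

*Proof:* For $0\le j<L$, the $j$th *halving plan* has one bin and $2^i$ copies of the cut $(c_{i+1},c_{i+1})$ for each $0\le i<j$. Since $2c_{i+1}\le c_i$, its supply at $\tau$ is at least

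$$[c_0\ge\tau]+\sum_{i<j}\big(2^{i+1}[c_{i+1}\ge\tau]-2^i[c_i\ge\tau]\big)=2^j[c_j\ge\tau].$$

For the first claim, add $\sigma$ copies of each halving plan. For the second, take $d_i2^{-\ell(w_i)}$ copies of halving plan $\ell(w_i)$ for each $i$. ∎

## 3 The Fractional Problem

Given a target $r\in[Z/2,Z]$, we shall compute a plan with $r$ bins that is likely to have small shortfall whenever $r\ge r^*$.

A *column* is a triple $C=(j,a,b)$ of nonnegative integers with $j<L$ and $a+b\le c_j$. We call $j$ its *class*. For a threshold $\tau$, a column $C$ and an item size $v$, define

$$G(\tau,C)=2^{j-\ell(\tau)}g_\tau(a,b),\qquad H(\tau,v)=2^{\ell(v)-\ell(\tau)}[v\ge\tau].$$

If $g_\tau(a,b)\ne0$, then $\tau\le c_j$ and so $\ell(\tau)\ge j$. Hence $|G|\le1$, and similarly $0\le H\le1$. Also define

$$h(\tau)=2^{-\ell(\tau)}D(\tau)/Z,\qquad q(\tau)=2^{-\ell(\tau)}r/Z .$$

A *random size* equals $w_i$ with probability $d_i2^{-\ell(w_i)}/Z$. For a random size $v$, the expectation of $H(\tau,v)$ is $h(\tau)$. Both $h$ and $q$ take values in $[0,1]$.

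Let $\mathcal C$ be a list of at most $m$ columns. We write $x[\mathcal C,m]$ for the vector to which each entry $(j,a,b)$ of $\mathcal C$ contributes $\Lambda Z2^j/m$ copies of the cut $(a,b)$. The shortfall of $(r,x[\mathcal C,m])$ is

$$Z\cdot\max_\tau\Big(h(\tau)-q(\tau)-\frac\Lambda m\sum_{C\in\mathcal C}G(\tau,C)\Big).\tag{3}$$

**The Algorithm.** Let $T$ be the least power of 2 that is at least $B(16\Lambda L/\epsilon)^2$, and let $\eta=\sqrt{B/T}$. Thus

$$16\Lambda\eta\le\epsilon/L,\qquad B/\eta=\eta T=O(BL^2/\epsilon).$$

For each class $j$ we maintain a partition $\mathcal P_j$ of the integers in $[0,2^B)$ into dyadic intervals. An *expert* is a triple of integers $(j,\alpha,\beta)$ with $0\le j<L$ and $0\le\alpha,\beta<2^B$. Its current *proposal* is $(j,a,b)$, where $a$ and $b$ are the left endpoints of the intervals of $\mathcal P_j$ that contain $\alpha$ and $\beta$.

An expert is *live* if its proposal is a column, that is, if $a+b\le c_j$. Partitions are only refined, so an expert that dies stays dead. The expert $(0,0,0)$ is always live. The procedure is given in Figure 2.

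> **SAMPLE-PLAN**$(r)$
>
> Give every threshold and every expert weight 1. Let each $\mathcal P_j$ consist of one interval, with charge 0.
>
> For $t=1,\dots,T$:
>
> 1. Independently draw a threshold $\tau_t$ and a live expert, each in proportion to its weight, and a random size $v_t$. Let $C_t$ be the expert's proposal.
> 2. Multiply the weight of each threshold $\tau$ by $\exp(\eta R_t(\tau)/(\Lambda+1))$, where $R_t(\tau)=H(\tau,v_t)-q(\tau)-\Lambda G(\tau,C_t)$.
> 3. Multiply the weight of each live expert by $\exp(\eta G(\tau_t,C))$, where $C$ is its proposal.
> 4. For each $j\le\ell(\tau_t)$, add $\eta2^{j-\ell(\tau_t)}$ to the charge of the interval of $\mathcal P_j$ that contains $\tau_t$. If this interval now has charge at least 1 and is not a single point, replace it by its two halves, each with charge 0.
>
> Return $\mathcal C=(C_1,\dots,C_T)$.

*Figure 2: Procedure SAMPLE-PLAN. The weights are maintained implicitly, as described in Section 4.*

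The total charge in one class is at most $\eta T$. Each partition therefore has at most

$$K=\eta T+1=O(BL^2/\epsilon)$$

intervals. The next lemma shows that little is lost by using such coarse partitions.

**Lemma 3.1** Let $C^*=(j,\alpha,\beta)$ be a column. The expert $(j,\alpha,\beta)$ is always live, and its proposals $C^{(1)},\dots,C^{(T)}$ satisfy

$$\sum_tG(\tau_t,C^{(t)})\ge\sum_tG(\tau_t,C^*)-4B/\eta .$$

*Proof:* Each proposal $(j,a,b)$ has $a\le\alpha$ and $b\le\beta$. So the expert is live, and

$$g_\tau(\alpha,\beta)-g_\tau(a,b)\le[a<\tau\le\alpha]+[b<\tau\le\beta].$$

Suppose that $a<\tau_t\le\alpha$. Then $\tau_t$ and $\alpha$ lie in the same interval of $\mathcal P_j$, and this interval is not a single point. Moreover $\tau_t\le c_j$, so the interval is charged $\eta2^{j-\ell(\tau_t)}$ in Step 4.

Such an interval receives a total charge of less than 2, and $\alpha$ lies in at most $B$ such intervals during the execution. Hence $\sum_t2^{j-\ell(\tau_t)}[a<\tau_t\le\alpha]\le2B/\eta$. The same bound holds for $\beta$. ∎

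We use the standard analysis of exponential weights [8], in a form that allows deletions.

**Lemma 3.2** Suppose that $n$ objects start with weight 1. In round $t=1,\dots,T$, each remaining object $e$ has its weight multiplied by $\exp(\eta f_t(e))$, where $|f_t(e)|\le1$, and then some objects may be deleted. Let $\bar f_t$ be the average of $f_t$ under the weights at the start of round $t$. Then every object $e$ that is never deleted satisfies

$$\sum_tf_t(e)\le\sum_t\bar f_t+\frac{\ln n}{\eta}+\eta T.$$

*Proof:* We have $e^z\le1+z+z^2$ for $|z|\le1$. So round $t$ multiplies the total weight by at most $\exp(\eta\bar f_t+\eta^2)$. The final weight of $e$ is at most the final total weight. Take logarithms. ∎

**Theorem 3.3** If $r^*\le r\le Z$, then with probability at least $1-2e^{-2B}$ the plan $(r,x[\mathcal C,T])$ has shortfall at most $\epsilon Z/L$.

*Proof:* Let $y_t$ and $p_t$ be the distributions from which $\tau_t$ and $C_t$ are drawn. Define

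$$\bar R_t=\sum_\tau y_t(\tau)R_t(\tau),\qquad Q_t=h(\tau_t)-q(\tau_t)-\Lambda\sum_Cp_t(C)\,G(\tau_t,C).$$

There are at most $2^B$ thresholds, and $|R_t|\le\Lambda+1$. Lemma 3.2 gives

$$\max_\tau\sum_tR_t(\tau)\le\sum_t\bar R_t+2(\Lambda+1)\eta T.\tag{4}$$

Next take the plan $x^*$ of Lemma 2.2. Give the column $(\ell(a+b),a,b)$ probability $x^*_{ab}2^{-\ell(a+b)}/(\Lambda Z)$. By (2), these probabilities sum to at most 1. Put the remainder on the column $(0,0,0)$, whose gains are zero, and call the resulting distribution $p^*$. Since $(r^*,x^*)$ is feasible and $r\ge r^*$, every threshold satisfies

$$h(\tau)-q(\tau)-\Lambda\sum_Cp^*(C)\,G(\tau,C)\le0 .$$

The number of experts is $L4^B\le e^{3B}$. By Lemmas 3.1 and 3.2, every column $C^*$ satisfies

$$\sum_t\sum_Cp_t(C)\,G(\tau_t,C)\ge\sum_tG(\tau_t,C^*)-8\eta T .$$

Averaging over $C^*$ with distribution $p^*$ yields

$$\sum_tQ_t\le8\Lambda\eta T.\tag{5}$$

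Inequalities (4) and (5) hold in every execution. The three draws in Step 1 are independent given the past, so $\bar R_t$ and $Q_t$ have the same conditional expectation. They differ by at most $2(\Lambda+1)$. By Azuma's inequality, except with probability $e^{-2B}$,

$$\sum_t(\bar R_t-Q_t)\le4(\Lambda+1)\eta T.\tag{6}$$

By Hoeffding's inequality and a union bound over the thresholds, except with probability $2^Be^{-8B}\le e^{-2B}$,

$$\max_\tau\sum_t\big(h(\tau)-H(\tau,v_t)\big)\le2\eta T.\tag{7}$$

Add (4)–(7) and divide by $T$. By (3), the shortfall is at most $(14\Lambda+8)\eta Z\le16\Lambda\eta Z\le\epsilon Z/L$. ∎

## 4 Implementing the Iterations

We use binary search trees that store a weight for each key, together with subtree sums and lazily applied multipliers. Such a tree can multiply all weights in a range of keys by a common factor, or draw a key in proportion to its weight, in time proportional to its depth.

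**Thresholds and Sizes.** The function $R_t$ is piecewise constant with $O(L)$ pieces. We keep the threshold weights in a complete binary tree on $[0,2^B)$, whose nodes are created when first visited. Step 2 then takes $O(LB)$ time, and $\tau_t$ is drawn in $O(B)$ time. After $O(M)$ preprocessing, a random size is drawn by binary search in $O(B)$ time.

**Cells.** Fix a class $j$. A *cell* is a pair $(I,J)$ of intervals of $\mathcal P_j$ whose left endpoints $a$ and $b$ satisfy $a+b\le c_j$. The experts in a cell have always made the same proposals, and so they have equal weights. It therefore suffices to draw a cell in proportion to its total weight.

For $0\le s\le W$, let $F(s)$ be the total charge made so far in class $j$ by thresholds $\tau_t\le s$. By Step 3, the total weight of the cell $(I,J)$ is

$$\kappa(I,J)\exp\big(F(a)+F(b)-F(a+b)\big),\tag{8}$$

where $\kappa(I,J)$ does not change during the lifetime of the cell. The function $F$ can change in every iteration, but it has an approximation that changes rarely.

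**Lemma 4.1** In $O(B)$ time per iteration, we can maintain $F$ and a function $\tilde F$ with $0\le F-\tilde F\le1$, so that each can be evaluated in $O(B)$ time. The function $\tilde F$ undergoes at most $B^2K$ changes, each of which adds a constant on an interval.

*Proof:* For each proper dyadic subinterval $U$ of $[0,2^B)$, let $m(U)$ be the total charge made by thresholds in $U$. Let $\tilde m(U)$ be $m(U)$ rounded down to a multiple of $1/B$. We store the nonzero counters in a binary tree. Each iteration changes at most $B$ of them.

The interval $[0,s]$ is the disjoint union of at most $B$ dyadic intervals. These are the left children $U$ whose right sibling contains $s+1$. Thus $F(s)$ is the sum of their values $m(U)$. Let $\tilde F(s)$ be the sum of their values $\tilde m(U)$. Then $0\le F-\tilde F\le1$, and a change in one value $\tilde m(U)$ adds a constant to $\tilde F$ on an interval.

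The value $\tilde m(U)$ changes at most $B$ times the final value of $m(U)$. At each of the $B$ depths, the final values $m(U)$ sum to at most $\eta T\le K$. ∎

**Theorem 4.2** SAMPLE-PLAN can be implemented in $O(M+L^5B^5\epsilon^{-2})$ expected time.

*Proof:* Define the *stored weight* of a cell by (8), with $\tilde F$ in place of $F$. For each class and each interval $I$, keep the cells $(I,J)$ in a balanced tree keyed by $b$. We call this tree a *row*. A class has at most $K$ rows, each with at most $K$ cells, and $\log K=O(B)$.

Suppose that $\tilde F$ increases by $\delta$ on $[s,s']$. In the row with left endpoint $a$, we make three range updates:

- if $a\in[s,s']$, multiply the whole row by $e^{\delta}$;
- multiply the cells with $b\in[s,s']$ by $e^{\delta}$;
- multiply the cells with $b\in[s-a,s'-a]$ by $e^{-\delta}$.

Over all rows this takes $O(KB)$ time.

Suppose that an interval is halved. This replaces $O(K)$ cells by $O(K)$ new ones. Each new cell inherits one half or one quarter of the true weight (8) of its parent. This determines its constant $\kappa$ and its stored weight in $O(B)$ time. Updating the trees again takes $O(KB)$ time in total.

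After either event, we recompute the prefix sums of the row totals in $O(K)$ time. Each class has at most $B^2K+K$ events. Over all classes, the events take $O(LB^3K^2)=O(L^5B^5\epsilon^{-2})$ time.

To draw a cell, choose a class, then a row, and then a cell, each in proportion to stored weight. By Lemma 4.1, the ratio of the true weight to the stored weight lies in $[e^{-1},e^2]$. Accept the cell with probability $e^{-2}$ times this ratio, and otherwise repeat the whole draw. The accepted cell has exactly the required distribution. A trial takes $O(B)$ time and succeeds with probability at least $e^{-3}$.

Apart from the events, each iteration takes $O(LB)$ expected time. This contributes $O(TLB)=O(L^5B^2\epsilon^{-2})$. ∎

## 5 Integer Solutions

Consider a list of $n$ cuts $(a_k,b_k)$. Sort it in three ways: by nonincreasing $a_k$, by nonincreasing $b_k$, and by nonincreasing $a_k+b_k$. For $z\in\mathbf R^n$, let $\operatorname{disc}(z)$ be the largest absolute value of a prefix sum of $z$ in any of the three orders. Each of the three terms of $g_\tau$ selects a prefix. Hence, for every threshold $\tau$,

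$$\Big|\sum_kz_k\,g_\tau(a_k,b_k)\Big|\le3\operatorname{disc}(z).\tag{9}$$

We use (9) twice: first to reduce the number of cuts to $O^*(\epsilon^{-1})$, and then to make their multiplicities integral.

**Reducing the Number of Cuts.** We need the following theorem of Alweiss, Liu & Sawhney [1]. Given $m$ vectors in $\mathbf R^d$ of Euclidean norm at most 1, a randomized algorithm finds, with probability at least $1-\delta$, signs for which the signed sum has maximum norm $O(\log(md/\delta))$. Its running time is linear in the number of nonzero entries.

**Lemma 5.1** Let $\mathcal C$ be a list of $T$ columns, and let $n$ be a power of 2 with $2\le n\le T$. In $O(T\log T)$ expected time we can find a sublist $\mathcal C'$ of at most $n$ columns such that the shortfall of $(r,x[\mathcal C',n])$ exceeds that of $(r,x[\mathcal C,T])$ by $O(\Lambda Z\,n^{-1}\log^{5/2}n)$.

*Proof:* Consider at most $m$ cuts, where $m\ge2$. Represent each cut by its incidence vector with respect to the dyadic intervals of positions in the three orders. These vectors have dimension $O(m)$ and $O(\log m)$ nonzero entries. The theorem above gives signs whose sum over each dyadic interval is $O(\log^{3/2}m)$ in absolute value. The sign vector then has discrepancy $O(\log^{5/2}m)$. We check this bound and repeat on failure, which takes $O(\log m)$ expected time per cut.

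Now suppose that the current vector is $x[\mathcal C_m,m]$, where $\mathcal C_m$ has at most $m$ columns. Find such signs separately for each class. In each class, keep the columns with the less frequent sign. This gives a list $\mathcal C_{m/2}$ of at most $m/2$ columns.

Passing to $x[\mathcal C_{m/2},m/2]$ doubles the contribution of the kept columns and removes the others. The change in class $j$ is therefore $\pm\Lambda Z2^j/m$ times its sign vector. Only classes $j\le\ell(\tau)$ affect the supply at $\tau$, and $\sum_{j\le\ell(\tau)}2^{j-\ell(\tau)}\le2$. By (9), the shortfall increases by $O(\Lambda Z\,m^{-1}\log^{5/2}m)$.

Apply this step for $m=T,T/2,\dots,2n$, and sum the bounds. ∎

**Theorem 5.2** Suppose that all items are large. In $O(M\log M+L^5B^5\epsilon^{-2})$ expected time we can find a feasible plan with $r=O(Z)$ bins and $O(L^{9/2}/\epsilon)$ distinct cuts, all of them useful. With probability at least $1-\epsilon/W$, it has $r\le(1+O(\epsilon))r^*$.

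*Proof:* Perform $L$ steps of bisection, starting with the interval $[Z/2,Z]$. At each midpoint $r$, run SAMPLE-PLAN and compute the shortfall. If it is at most $\epsilon Z/L$, keep the plan and make $r$ the upper endpoint. Otherwise make $r$ the lower endpoint.

By Theorem 3.3, the lower endpoint stays at most $r^*$, except with probability $2Le^{-2B}\le2^{-B}\le\epsilon/W$. In that case the final upper endpoint is at most $r^*+2^{-L}Z/2\le(1+\epsilon)r^*$.

If no plan was kept, the upper endpoint is $Z$, and we use the second part of Lemma 2.3. Otherwise take the last plan kept, and let $n=\Theta(L^{9/2}/\epsilon)$ be a power of 2. If $n<T$, apply Lemma 5.1. Since $\log n=O(L)$, the shortfall remains $O(\epsilon Z/L)$. Lemma 2.3 then makes the plan feasible with $O(\epsilon Z)=O(\epsilon r^*)$ more bins. In either case, finish by deleting the cuts that are not useful.

The shortfall is the maximum of a step function with $O(M+T)$ steps. With the sizes sorted once, it is computed in $O(M+T\log T)$ time. Also, $ML=O(M\log M+L/\epsilon)$.

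Finally, we bound the time for the $L$ calls to SAMPLE-PLAN. In the proof of Theorem 4.2, a change of $\tilde F$ costs $O(K\log K)$ and a halving costs $O(KB)$. The events of all calls thus take $O(L^2B^2K^2\log K)$ time, where $\log K=O(L+\log B)$. This is $O(L^6B^4(L+\log B)\epsilon^{-2})$, which can exceed the stated bound by a factor of $L$.

To remove this factor, use SAMPLE-PLAN at lower accuracy in the early steps, as follows. Keep $L$, $B$ and $\Lambda$ fixed. Maintain an interval $[u_0,u_1]$ that contains $r^*$, initially $[Z/2,Z]$, and let $\Delta=u_1-u_0$. Test the midpoint $r$ with $\epsilon'=\Delta/(4Z)$ in place of $\epsilon$ in the definition of $T$ and in the acceptance test. If the test rejects, set $u_0=r$. If it accepts, keep the plan and set $u_1=r+\Delta/4$; by Lemma 2.3, the kept plan can be made feasible with $u_1$ bins. Stop when $\Delta\le\epsilon Z$.

Each step multiplies $\Delta$ by at most $3/4$, so there are at most $3L$ steps. The proofs of Theorems 3.3 and 4.2 apply unchanged with $\epsilon'$. Hence $u_0\le r^*$ throughout, except with probability $6Le^{-2B}\le2^{-B}$, and then $u_1\le(1+2\epsilon)r^*$ at the end. The running times grow geometrically and sum to $O(ML+L^5B^5\epsilon^{-2})$. Apply Lemmas 5.1 and 2.3 to the last plan kept, as above. The result is a feasible plan with at most $u_1+O(\epsilon Z)$ bins. ∎

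**Rounding the Multiplicities.** The next lemma makes half of the coordinates integral at constant discrepancy.

**Lemma 5.3** Given $n$ cuts and $x\in[0,1]^n$, we can find in $O(n^2\log 2n)$ expected time a vector $y\in[0,1]^n$ that has fewer than $n/2$ fractional coordinates and satisfies $\operatorname{disc}(y-x)\le12$.

*Proof:* Divide each of the three orders into blocks of 12 consecutive cuts, omitting a final incomplete block. Let $A$ be the incidence matrix of the blocks. It has at most $n/4$ rows, and its spectral norm satisfies $\|A\|^2\le12\cdot3=36$. A prefix consists of whole blocks and at most 11 other cuts. So for every $y\in[0,1]^n$,

$$\operatorname{disc}(y-x)\le\|A(y-x)\|_1+11.\tag{10}$$

Let $\xi\in\mathbf R^n$ have independent Gaussian coordinates with mean 0 and standard deviation $\sigma=2^{12}$. For a vector $\lambda$ indexed by the blocks, obtain $y(\lambda)$ by clipping each coordinate of $x+\xi-A^t\lambda$ to $[0,1]$.

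We first show that, with probability at least $1-2^{-n}$, *every* vector $y(\lambda)$ has fewer than $n/2$ fractional coordinates. Suppose that a set $J$ of $\lceil n/2\rceil$ coordinates of $y(\lambda)$ is fractional. Then $|\xi_k-(A^t\lambda)_k|\le1$ for all $k\in J$. Thus $\xi_J$ is within distance $\sqrt n$ of the subspace $\{(A^t\lambda)_J\}$, which is fixed and has codimension $\nu\ge n/4$ in $\mathbf R^J$.

The squared distance from $\xi_J$ to this subspace is $\sigma^2X$, where $X$ is chi-squared with $\nu$ degrees of freedom. We have

$$\Pr(\sigma^2X\le n)\le e^{n/2}\,\mathbf E\,e^{-\sigma^2X/2}=e^{n/2}(1+\sigma^2)^{-\nu/2}\le(\sqrt e/8)^n\le4^{-n}.$$

A union bound over $J$ proves the claim.

It remains to find $\lambda$ with $\|A(y(\lambda)-x)\|_1\le1$. Define the convex function

$$\phi(\lambda)=\max_{y\in[0,1]^n}\Big((\xi-A^t\lambda)^t(y-x)-\tfrac12\|y-x\|_2^2\Big).$$

The unique maximizer is $y(\lambda)$. Hence $\nabla\phi(\lambda)=-A(y(\lambda)-x)$, and this gradient is 36-Lipschitz. Taking $y=x$ shows that $\phi\ge0$. By Markov's inequality, $\phi(0)\le\|\xi\|_2^2/2\le2\sigma^2n$ with probability at least $3/4$. Assume that this holds.

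Let $\mu=1/(4\sigma^2n^2)$, and let $\lambda^*$ minimize $\phi(\lambda)+\frac\mu2\|\lambda\|_2^2$. Comparison with $\lambda=0$ gives $\frac\mu2\|\lambda^*\|_2^2\le2\sigma^2n$. Thus $\|\lambda^*\|_2=O(n^{3/2})$, and

$$\|\nabla\phi(\lambda^*)\|_2=\mu\|\lambda^*\|_2\le1/\sqrt n .$$

For a $\mu$-strongly convex function with $\beta$-Lipschitz gradient, the accelerated gradient method [17] reduces the distance to the minimizer by any factor $\Gamma\ge2$ in $O(\sqrt{\beta/\mu}\,\log(\Gamma\beta/\mu))$ iterations. Here $\beta=36+\mu$. Starting from 0, we therefore reach a point with $\|\lambda-\lambda^*\|_2\le1/(36\sqrt n)$ in $O(n\log2n)$ iterations, each taking $O(n)$ time.

At this point $\|\nabla\phi(\lambda)\|_2\le2/\sqrt n$. The gradient has at most $n/4$ coordinates, so $\|\nabla\phi(\lambda)\|_1\le1$. By (10), $y(\lambda)$ has the required discrepancy.

A trial succeeds with probability at least $3/4-2^{-n}\ge1/4$. Both conclusions can be checked, so we repeat until they hold. ∎

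**Theorem 5.4** Let $(r,x)$ be a plan with $n\ge1$ distinct cuts. In $O(n^2\log2n)$ expected time we can find an integral plan on the same cuts, with $\lceil r+36(1+\log n)\rceil$ bins, whose supply at every threshold is at least that of $(r,x)$.

*Proof:* Apply Lemma 5.3 to the fractional parts of $x$, and repeat on the coordinates that remain fractional. A prefix of the full list restricts to a prefix of each sublist. So after at most $1+\log n$ rounds we have a nonnegative integer vector $\bar x$ with $\operatorname{disc}(\bar x-x)\le12(1+\log n)$.

By (9), the supply at any threshold decreases by at most $36(1+\log n)$. Each additional bin increases the supply at every threshold by 1. The running times of the rounds decrease geometrically. ∎

## 6 Applications

We now allow items of all sizes. Let $S=\sum_id_iw_i/W$. The argument for (2) shows that $S\le r^*\le2S$. Deleting the small items cannot increase $r^*$. In this section $Z$ and $D$ refer to the large items only. If there are no large items, the steps that concern them are skipped.

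We use two devices of Fernandez de la Vega & Lueker [7]: grouping consecutive items, and adding the small items last.

**Lemma 6.1** For integer demands, a packing of the large items into $k$ bins can be extended, in linear time, to a packing of all items into at most $\max\{k,\ S/(1-\epsilon)+1\}$ bins.

*Proof:* Go through the bins in order, and add small items to the current bin until the next one does not fit. Open new bins as needed. If a new bin is opened, then every bin except the last is filled to more than $(1-\epsilon)W$. ∎

**The bin-packing problem.**

*Proof of Theorem 1.1:* Apply Theorem 5.2 to the large items. This gives a feasible plan $(r,x)$ with $n=O(L^{9/2}/\epsilon)$ cuts. Let $u=\lceil\epsilon Z/L\rceil$, and apply Theorem 5.4 to the scaled plan $(r/u,x/u)$. (If there are no cuts, round $r/u$ up.) In $O(L^{10}\epsilon^{-2})$ expected time we obtain an integral plan $(\bar r,\bar x)$ with

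$$\bar r=r/u+O(L)=O(L/\epsilon).$$

Its supply at $\tau$ is an integer that is at least $D(\tau)/u$, and hence at least $\lceil D(\tau)/u\rceil$.

Sort the large items by nonincreasing size, and divide them into groups of $u$ consecutive items. The last group may be smaller. Represent each group by its largest item. Exactly $\lceil D(\tau)/u\rceil$ representatives have size at least $\tau$, so $(\bar r,\bar x)$ is feasible for the representatives. Lemma 2.1 packs them into $\bar r$ bins in $O(L^2\epsilon^{-2})$ time.

Make $u$ copies of each bin, and place the items of each group in the copies of its representative's position. We create only the nonempty copies, which takes $O(N)$ time. The number of bins is at most

$$u\bar r=r+O(uL)=r+O(\epsilon Z+L).$$

Finally, add the small items by Lemma 6.1. The output is always a packing. With probability at least $1-\epsilon/W$, it has at most $(1+O(\epsilon))r^*+O(L)$ bins. Since $L<B=O(\log(W/\epsilon))$, the expected running time is as claimed. Dividing $\epsilon$ by a suitable constant completes the proof. ∎

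*Proof of Corollary 1.2:* Apply Theorem 1.1 with $\epsilon=1/(S+2)$. Then $\epsilon r^*\le2$, and $\epsilon^{-1}\le\mathrm{OPT}+2\le N+2$. ∎

**The cutting-stock problem.**

*Proof of Theorem 1.3:* Let $(r,x)$ be the plan of Theorem 5.2 for the large items, and output

$$\hat r=\max\{r,\ S/(1-\epsilon)\}.$$

With probability at least $1-\epsilon/W$, we have $\hat r\le(1+O(\epsilon))r^*$.

We show that $\hat r\ge r^*$ always holds. Let $n$ be the number of cuts in the plan, and let $k$ be a positive integer. Since $|g_\tau|\le1$, the integral plan $(\lceil kr\rceil+n,\lfloor kx\rfloor)$ is feasible for the large items with demands $\lfloor kd_i\rfloor$. By Lemmas 2.1 and 6.1, all items with these demands can be packed into at most $k\hat r+n+1$ bins.

With $M$ more bins we cover the demands $kd_i$. Dividing this packing by $k$ gives a solution of (1), and so $r^*\le\hat r+(n+M+1)/k$. Let $k$ tend to infinity. Dividing $\epsilon$ by a suitable constant completes the proof. ∎

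Two questions remain open: whether the dependence on $\log W$ can be removed, and whether the same running time can be achieved deterministically.
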